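# Estimation of monotonic transformations of Gaussian time series without mixing or ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers estimation of an unknown strictly increasing function $g$ from $X_t=g(Z_t)$, $t=1,\dots,n$, where $\{Z_t\}$ is a stationary Gaussian sequence with unknown spectral measure. Estimators based on the empirical quantile function can be slow or inconsistent in this setting. We show that $g^{-1}$ can nevertheless be estimated from the ranks at the rate $n^{-1/2}$, up to a power of $\log n$, whenever the spectral measure is not purely singular. The error is measured uniformly on compact sets of latent values, and up to location and scale, which are not estimable in general. More generally, suppose a fixed share of the variance is spread over $N$ of the $n$ Fourier frequencies, with no restriction on the rest. The minimax rate is then $N^{-1/2}$ up to a power of $\log N$, and a single estimator attains it for all $N$ up to a power of $\log n$. The estimator is a monotone Hermite expansion in the normal scores, fitted through a Stein identity which holds approximately along a single sample path.

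**Keywords:** Gaussian subordination; Hermite polynomials; minimax rate; non-ergodic time series; ranks; Stein's identity

**AMS Subject Classification:** 62G05; 62M10; 62M15

## 1. Introduction

Monotonic transformations of stationary Gaussian sequences are a standard model for time series with non-Gaussian marginal distributions. If $X_t=g(Z_t)$ with $Z_t$ standard normal, then $g$ is the composition of the quantile function of $X_t$ with the normal distribution function, and it is natural to substitute the empirical quantile function. Janicki and McElroy (2016) expanded this estimator in Hermite polynomials and projected it onto the monotone polynomials. They proved asymptotic normality of the trimmed coefficients for independent data and for sequences which are $\alpha$-mixing at a polynomial rate.

Some restriction on the dependence is essential for that approach. The empirical process converges at the rate $n^{-1/2}$ when the latent correlations are summable (Csörgő and Mielniczuk 1996), but more slowly under long memory (Taqqu 1975; Dehling and Taqqu 1989). Adjusting for location and scale helps only when the memory is not too strong (Beran and Ghosh 1991). Without ergodicity, the empirical distribution of the $Z_t$ resembles a random normal mixture (Azriel and Schwartzman 2015). Skewness or bimodality in the data may then be due either to $g$ or to the dependence, and the empirical distribution cannot separate the two.

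In this paper we show that the time ordering of the data does separate them. The accuracy of the empirical quantile function is limited by the most concentrated part of the spectrum. In contrast, the minimax rate for $g^{-1}$, on compact sets and up to location and scale, is set by the most diffuse part. If a fixed share of the variance is spread over $N$ Fourier frequencies, the rate is $N^{-1/2}$ up to logarithms, whatever the rest of the spectrum may be. In particular, the rate for independent data is attained, up to logarithms, for every stationary Gaussian sequence which is not perfectly predictable from its past. The spectrum may contain atoms, singular components and any number of poles, all unknown. No smoothness of $g$ is required.

The method treats the empirical quantile function as an estimate of $g\circ\psi_*$, where $\psi_*$ is a random distortion, and estimates $\psi_*$ from the ranks. Two facts make this possible. First, $\psi_*$ is well approximated by a polynomial of logarithmic degree, because the empirical distribution of an arbitrary Gaussian vector has no large gaps. Second, once the large Fourier coefficients of the series are clipped, Stein's identity holds approximately for time averages, even when these averages are far from their expectations.

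Closely related work is that of Chen, Wu, and Yi (2009), who estimated the marginal distribution efficiently in geometrically ergodic Markov models with a parametric copula. Menéndez, Ghosh, Künsch, and Tinner (2013) recovered a latent long-memory Gaussian process in a regression model. In signal processing, Landau and Miranker (1961) used monotonicity to recover a band-limited signal after a known distortion, and Taleb, Solé, and Jutten (2001) estimated a nonlinearity jointly with a linear filter. The use of Fourier phases to check the model without specifying the spectrum goes back to Theiler et al. (1992). Stein's (1981) identity was used for testing normality by Bontemps and Meddahi (2005), and our estimating equation contains the Jacobian term of Box and Cox (1964). We know of no earlier rate of convergence for $g$ which allows part of the spectral measure to be arbitrary.

Section 2 defines the estimator and states the results. Section 3 studies the distortion $\psi_*$, and Section 4 analyses the estimating equation and completes the proofs. Examples are given in Section 5 and limitations are discussed in Section 6. The result on gaps is proved in the appendix.

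## 2. Methodology

### 2.1. *The model*

Let $\Phi$, $\phi$ and $\Xi$ be the standard normal distribution, density and quantile functions, and let $H_k$ be the normalised Hermite polynomials. Write $[x]_a=\max(-a,\min(x,a))$. Scalar functions act on vectors coordinatewise, and $|\cdot|$ is the Euclidean norm.

Let $\{Z_t\}$ be a stationary Gaussian sequence with mean zero, variance one and spectral measure $\mu$, so that $E(Z_0Z_t)=\int e^{\mathrm it\omega}\,d\mu(\omega)$. We observe $X_t=g(Z_t)$, $t=1,\dots,n$, where $g$ is strictly increasing. Both $g$ and $\mu$ are unknown.

Divide the circle into the arcs $I_j=[2\pi(j-1)/n,2\pi j/n)$. For an integer $1\le N\le n$ and $0<\sigma\le1$, let $\mathcal C_n(N,\sigma)$ be the class of spectral measures satisfying

$$\sum_{j=1}^n\min\{\mu(I_j),1/N\}\ge\sigma^2. \tag{1}$$

Thus a share $\sigma^2$ of the variance is spread out, with at most $1/N$ in any arc. Its location is unknown, and the remaining share is unrestricted.

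The error of an estimate $h$ of $g^{-1}$ is measured by

$$d_K(h,g)=\inf_{a\in\mathbb R,\ b>0}\ \sup_{|x|\le K}|a+b\,h(g(x))-x|. \tag{2}$$

The affine adjustment cannot be avoided. Suppose $Z_t=(1-\sigma^2)^{1/2}G_0+\sigma G_t$ with independent standard normal $G_t$. Given $G_0$, the data are then an i.i.d. sample with transformation $x\mapsto g((1-\sigma^2)^{1/2}G_0+\sigma x)$.

### 2.2. *The estimator*

The estimator depends on an integer $8\le N\le n$ and a number $\ell\in[\log N,\log n]$. Set

$$A=\Xi(1-1/N),\qquad m=\lceil\ell^5\rceil,\qquad L=\lceil n/\ell^9\rceil,\qquad \tau=(n/N)^{1/2}. \tag{3}$$

Let $w_t$ be proportional to $\exp(-\ell|4t/n-2|)$, with $\sum_{t=1}^nw_t=1$. Write $\langle y,z\rangle_w=\sum_tw_ty_tz_t$, with norm $\|\cdot\|_w$. The weighted empirical distribution function and the normal scores are

$$\hat F(y)=\tfrac12\sum_tw_t\,(I\{X_t<y\}+I\{X_t\le y\}),\qquad \zeta_t=[\Xi(\hat F(X_t))]_A.$$

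Let $\boldsymbol D$ be the $L\times L$ tapered Fourier matrix with entries

$$D_{jk}=L^{-1/2}a_k\{\cos(2\pi jk/L)+\sin(2\pi jk/L)\},\qquad a_k=\exp\{-\ell(2k/L-1)^2\}.$$

Without the taper $a_k$ this matrix is orthogonal, so $\boldsymbol D$ has operator norm at most one. For $z\in\mathbb R^n$ and $0\le s\le n-L$, let $z^{(s)}=(z_{s+1},\dots,z_{s+L})^{\mathrm T}$. Define

$$U_t(z)=\frac1L\sum_{s:\ 1\le t-s\le L}\big(\boldsymbol D^{\mathrm T}[\boldsymbol Dz^{(s)}]_\tau\big)_{t-s}. \tag{4}$$

That is, we clip the Fourier coefficients in each window, transform back, and average over the windows.

Let $\mathcal P$ be the space of polynomials $b=\sum_{k=0}^mJ_kH_k$ with $b(0)=0$, normed by $\|b\|^2=\int_{-A}^A(b')^2\,d\Phi$. Let

$$\Theta=\{\psi\in\mathcal P:\ \ell^{-1}\le\psi'\le\ell^3\text{ on }[-A,A]\}.$$

For $\psi\in\Theta$ and $b\in\mathcal P$, the estimating function is

$$M(\psi;b)=\langle b(\zeta),U(\psi(\zeta))\rangle_w-\int_{-A}^A\frac{b'}{\psi'}\,d\Phi. \tag{5}$$

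The equation $M(\psi;b)=0$ is a sample version of Stein's identity $E\{v(z_t)U_t\}=E\,v'(z_t)$, for the candidate latent series $z=\psi(\zeta)$ and the test function $v=b\circ\psi^{-1}$. We take $\hat\psi\in\Theta$ to satisfy

$$M(\hat\psi;\psi-\hat\psi)\ge0\quad\text{for all }\psi\in\Theta. \tag{6}$$

A solution exists because $M$ is continuous and $\Theta$ is non-empty, compact and convex (Hartman and Stampacchia 1966). Lemma 4.1 shows that it is unique for large $\ell$. It depends on the data only through the ranks. The estimate of $g^{-1}$ is

$$\hat h(y)=\hat\psi\big([\Xi(\hat F(y))]_A\big).$$

### 2.3. *Rates of convergence*

**Theorem 2.1** *There is an absolute constant $c$ with the following property. For all $\sigma\in(0,1]$, $\varepsilon>0$ and $K>0$ there is an $N_0$ such that, if $N_0\le N\le n$, the estimator with $\ell=\log N$ satisfies*

$$P\{d_K(\hat h,g)>(\log N)^cN^{-1/2}\}\le\varepsilon$$

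*for every $\mu\in\mathcal C_n(N,\sigma)$ and every strictly increasing $g$.*

The value of $N$ need not be known.

**Theorem 2.2** *There are an absolute constant $c$ and a rank-based estimator $\tilde h$, not depending on $N$, $\sigma$, $\varepsilon$ or $K$, such that for $n\ge n_0(\sigma,\varepsilon,K)$,*

$$P\{d_K(\tilde h,g)>(\log n)^cN^{-1/2}\}\le\varepsilon$$

*for every $1\le N\le n$, every $\mu\in\mathcal C_n(N,\sigma)$ and every strictly increasing $g$.*

The proofs are given in Section 4.4. Apart from the logarithms, these rates cannot be improved.

**Theorem 2.3** *For each $K>0$ there is a $c_K>0$ with the following property. For all $1\le N\le n$, $\sigma\in(0,1]$ and every estimator $h$, there are $\mu\in\mathcal C_n(N,\sigma)$ and a smooth, strictly increasing $g$ such that $P\{d_K(h,g)\ge c_KN^{-1/2}\}\ge1/3$.*

*Proof* Let $\mu$ be uniform on the $N$ multiples of $2\pi/N$. Each arc contains at most one of them, so Equation (1) holds. The series repeats $N$ independent observations periodically.

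Let $k$ be smooth and supported in $(-K,K)$, with $k(0)=1$. Take $g_0(x)=x$ and $g_1^{-1}(y)=y+\eta k(y)$, where $\eta$ is a small multiple of $N^{-1/2}$. The two marginal densities are $\phi(y)$ and $\phi(y+\eta k(y))(1+\eta k'(y))$, with chi-square divergence $O(\eta^2)$. The two laws of the sample can therefore be made to differ by at most $1/3$ in total variation.

The ratio $\{h(0)-h(-K)\}/\{h(K)-h(-K)\}$ is affine invariant. It equals $1/2$ for $g_0^{-1}$ and $1/2+\eta/(2K)$ for $g_1^{-1}$. Hence $d_K(h,g_0)$ and $d_K(h,g_1)$ cannot both be less than a sufficiently small multiple of $\eta$. The two error probabilities then sum to at least $2/3$. ∎

**Corollary 2.1** *Let $g$ be strictly increasing and $K>0$.*

1. *If $\mu$ has a non-zero absolutely continuous part, then $d_K(\tilde h,g)\le(\log n)^cn^{-1/2}$ with probability tending to one. This holds uniformly over all $g$ and all sequences whose one-step prediction variance is at least a given $v>0$.*
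2. *Suppose $\mu$ dominates a non-zero measure $\mu_0$ with $\mu_0(I)\le C|I|^\alpha$ for all arcs $I$, where $0<\alpha\le1$. Then $d_K(\tilde h,g)\le(\log n)^cn^{-\alpha/2}$ with probability tending to one.*
3. *If $\mu$ is not purely atomic, the estimator of Theorem 2.1 is consistent in $d_K$, provided $N\to\infty$ slowly enough, depending on $\mu$.*

*Proof* Let $f$ be the density of the absolutely continuous part with respect to $d\omega/2\pi$, and take integrals in that measure. For $N=n$, the sum in Equation (1) is at least $\int\min(f,1)$. By Jensen's inequality this is at least $\exp(\int\log f-1)$, and $\exp\int\log f$ is the prediction variance by the Kolmogorov–Szegő formula. This proves the first part. For the second, take $N=\lceil n^\alpha\rceil$ and scale $\mu_0$ down so that $\mu_0(I_j)\le1/N$ for all $n$ and $j$. For the third, the largest mass which the continuous part of $\mu$ gives to an arc $I_j$ tends to zero. ∎

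*Remark 1* Suppose $|a+b\hat h(g(x))-x|\le\eta$ on $[-K,K]$, with $\eta>0$. Then $a+b\hat h(X_t)$ recovers every latent value in $[-K,K]$ to within $\eta$. Also, $\hat g(z)=\inf\{y:\hat h(y)\ge z\}$ satisfies $g(x-2\eta)\le\hat g((x-a)/b)\le g(x+\eta)$ for $|x|\le K-2\eta$. A locally Lipschitz $g$ is thus estimated at the same rates, up to an affine change of its argument.

## 3. The distortion of the empirical quantile function

Throughout Sections 3 and 4, $\mu\in\mathcal C_n(N,\sigma)$, $8\le N\le n$ and $\log N\le\ell\le\log n$. Constants $C$ depend only on $(\sigma,\varepsilon,K)$, and $\ell$ is assumed to exceed such a constant. We write $x\lesssim y$ if $x\le C\ell^cy$ with $c$ an absolute constant. The phrase *with high probability* means outside an event of probability at most $C\ell^{-2}$. By Markov's inequality, $E|V|\lesssim\eta$ implies $|V|\lesssim\eta$ with high probability.

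We shall use $1\le A\le(2\ell)^{1/2}$, $\max_tw_t\le C\ell/n$, $L\le2n/\ell^9$, and

$$C^{-1}\Phi(-|x|)\le\phi(x)\le C(1+|x|)\Phi(-|x|). \tag{7}$$

We also use the following inequality of Chen, Dafnis, and Paouris (2015). If a centred Gaussian vector $(G_j)$ has a correlation matrix of operator norm at most $\kappa$, then for non-negative measurable $f_j$,

$$E\prod_jf_j(G_j)\le\prod_j\{Ef_j(G_j)^\kappa\}^{1/\kappa}. \tag{8}$$

Applying this to $e^{sf_j}$ and letting $s\to0$ gives, for bounded $f_j$,

$$\operatorname{Var}\sum_jf_j(G_j)\le\kappa\sum_j\operatorname{Var}f_j(G_j). \tag{9}$$

**Lemma 3.1** *We may write $Z=S+Y$, where $S$ and $Y$ are independent, centred, stationary Gaussian sequences, $\operatorname{Var}Y_t=\sigma^2$, and the covariance matrix of $(Y_1,\dots,Y_n)$ has norm at most $C\tau^2$.*

*Proof* By Equation (1) there is a measure $\mu_0\le\mu$ of mass $\sigma^2$ with $\mu_0(I_j)\le1/N$. Let $\mu_Y$ be the average of $\mu_0$ and its reflection, and give $Y$ and $S$ the spectral measures $\mu_Y$ and $\mu-\mu_Y$. For real $y_t$ and $q(\omega)=\sum_{t=1}^ny_te^{\mathrm it\omega}$, the argument of Gallagher (1967) gives

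$$\int|q|^2d\mu_Y\le\frac1N\sum_j\sup_{I_j}|q|^2\le\frac1N\int_0^{2\pi}\Big(\frac n{2\pi}|q|^2+2|qq'|\Big)d\omega\le(1+4\pi)\tau^2|y|^2.\qquad∎$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and define the random functions

$$F(x)=\sum_tw_t\Phi\Big(\frac{x-S_t}\sigma\Big),\qquad p=F',\qquad\Gamma=\Xi\circ F,\qquad\psi_*=\Gamma^{-1}. \tag{10}$$

Since $F$ is the weighted average of the conditional distribution functions of the $Z_t$ given $S$,

$$E\Big\{\sum_tw_tk(\Gamma(Z_t))\,\Big|\,S\Big\}=\int k\,d\Phi \tag{11}$$

for every bounded $k$, which may depend on $S$. Concavity of $\phi\circ\Xi$ gives $\sigma p\le\phi(\Gamma)$, that is,

$$0<\Gamma'\le1/\sigma. \tag{12}$$

Let $R=\max\{\psi_*(A),-\psi_*(-A)\}$. As $EF(x)=\Phi(x)$, Markov's inequality gives $P(R>x)\le2N\Phi(-x)$. Hence

$$ER^2\le C\ell,\qquad R\le2\ell^{1/2}\ \text{ with high probability}. \tag{13}$$

A lower bound for $\Gamma'$ comes from the next lemma, which needs no assumption on the correlations.

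**Lemma 3.2** *Let $S$ be any centred Gaussian vector with variances at most one and $w$ any probability vector. Define $F$ and $p$ by Equation (10). There is a $C=C(\sigma,\varepsilon)$ such that, on an event $\mathcal E$ of probability at least $1-\varepsilon/2$, for all $x$,*

$$\min\{F(x),1-F(x)\}\le C(1+|x|)^3p(x),\qquad p(x)\ge\tfrac12\phi_\sigma(|x|+C). \tag{14}$$

The proof is given in the appendix. Since $\phi(\Gamma)\ge\sigma p$, on $\mathcal E$ we have $|\Gamma(x)|\le C$ for $|x|\le K$.

**Lemma 3.3** *On $\mathcal E\cap\{R\le2\ell^{1/2}\}$, we have $\sigma\le\psi_*'\le C\ell^2$ on $[-A,A]$, and there is a $\psi_1\in\mathcal P$ with $|\psi_1'-\psi_*'|\le e^{-2\ell}$ on $[-A,A]$.*

*Proof* The function $\psi_*$ solves $\psi_*'(x)=\phi(x)/p(\psi_*(x))$. The first claim follows from Equations (7), (12) and (14).

Fix $x_0\in[-A,A]$ and let $y_0=\psi_*(x_0)$, so that $p(y_0)\ge(CN\ell^2)^{-1}\ge e^{-2\ell}$. Consider complex $x$ and $y$ within $r=(C\ell^{1/2})^{-1}$ of $x_0$ and $y_0$, with $C$ large. If $|y_0-S_t|\le4\ell^{1/2}$, then $\phi_\sigma(y-S_t)/\phi_\sigma(y_0-S_t)$ is within $1/4$ of one. Otherwise, both its numerator and its denominator have modulus at most $Ce^{-4\ell}$. Hence $|p(y)|\ge p(y_0)/2$. Also $|\phi(x)|\le2\phi(x_0)$.

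Thus $\phi(x)/p(y)$ is holomorphic and bounded by $C\ell^2$ on this polydisc. By Picard's theorem, $\psi_*$ extends holomorphically to the disc of radius $r/(C\ell^2)$ about $x_0$, with $|\psi_*'|\le C\ell^2$. These extensions agree on overlaps.

The discs cover the ellipse with foci $\pm A$ whose semi-axes sum to $\varrho A$, where $\varrho=1+(C\ell^3)^{-1}$. A holomorphic function bounded by $B$ in this ellipse is approximated on $[-A,A]$ by a polynomial of degree $m-1$ to within $2B\varrho^{1-m}/(\varrho-1)$ (Trefethen 2013, Theorem 8.2). Since $m\ge\ell^5$, the second claim follows. ∎

We next compare the observed scores with their smooth versions. Put $\zeta(x)=[\Xi(\hat F(g(x)))]_A$ and $\zeta^*(x)=[\Gamma(x)]_A$. Then $\zeta_t=\zeta(Z_t)$, and we write $\zeta_t^*=\zeta^*(Z_t)$.

**Lemma 3.4** *With high probability, for all $x$,*

$$\phi(\zeta(x))\lesssim\phi(\zeta^*(x))\lesssim\phi(\zeta(x)),\qquad|\zeta(x)-\zeta^*(x)|\lesssim\{N\phi(\zeta(x))\}^{-1/2}. \tag{15}$$

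*Proof* Let $F_0(x)=\sum_tw_tI\{Z_t\le x\}$. Apply Equation (8) to $Y$, conditionally on $S$, and use $e^y\le1+y+y^2$ for $|y|\le1$. With $\eta=C\tau^2\max_tw_t\lesssim1/N$, this gives

$$E\big(e^{s\{F_0(x)-F(x)\}}\mid S\big)\le\exp\{s^2\eta F(x)(1-F(x))\},\qquad|s|\le1/\eta.$$

Apply Chernoff's bound at the points where $F$ is a multiple of $1/N$, and use monotonicity between them. With high probability,

$$|\hat F(g(x))-F(x)|\lesssim\{F(x)(1-F(x))/N\}^{1/2}+1/N\quad\text{for all }x.$$

Let $u=\Phi(-|\zeta^*(x)|)$ and $\hat u=\Phi(-|\zeta(x)|)$, both of which are at least $1/N$. Then

$$|\hat u-u|\le|\Phi(\zeta(x))-\Phi(\zeta^*(x))|\lesssim(u/N)^{1/2}\le(u\hat u)^{1/2},$$

so $u\lesssim\hat u\lesssim u$. The first claim follows from Equation (7). The second follows from the mean value theorem, since the minimum of $\phi$ on an interval is attained at an endpoint. ∎

## 4. The estimating equation

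### 4.1. *Monotonicity*

For $b\in\mathcal P$ and $|x|\le A$,

$$b(x)^2\le C\|b\|^2/\phi(x),\qquad b'(x)^2\lesssim\|b\|^2/\phi(x). \tag{16}$$

The first bound follows from the Cauchy–Schwarz inequality and $\int_0^{|x|}dy/\phi(y)\le C/\phi(x)$. For the second, take an interval $J\subset[-A,A]$ of length $1/A$ containing $x$. On $J$, $\phi$ varies by a factor of at most $e$, and a Legendre expansion gives $\sup_J(b')^2\le m^2A\int_J(b')^2$.

The indices with $\hat F(X_t)\le u$ have total weight at most $2u$, as do those with $\hat F(X_t)\ge1-u$. Equation (7) and summation over dyadic $u$ show that, for every sample,

$$\sum_tw_t/\phi(\zeta_t)\le C\ell,\qquad\|b(\zeta)\|_w^2\le C\ell\|b\|^2. \tag{17}$$

Let $\underline w_s$ be the smallest weight in window $s$. All weights in that window lie between $\underline w_s$ and $(1+C\ell^{-8})\underline w_s$. If $y_t=L^{-1}\sum_su_{s,t-s}$ is formed from vectors $u_s\in\mathbb R^L$ as in Equation (4), then

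$$\|y\|_w^2\le\frac2L\sum_s\underline w_s|u_s|^2. \tag{18}$$

Moreover $L^{-1}\sum_s\underline w_s|z^{(s)}|^2\le\|z\|_w^2$ for all $z$, and in particular $\sum_s\underline w_s\le1$.

**Lemma 4.1** *For all $y,z\in\mathbb R^n$, $\|U(y)-U(z)\|_w\le2\|y-z\|_w$. For all $\psi,\psi_0\in\Theta$, with $b=\psi-\psi_0$,*

$$M(\psi;b)-M(\psi_0;b)\ge\tfrac12\ell^{-6}\|b\|^2.$$

*Proof* The map $x\mapsto\boldsymbol D^{\mathrm T}[\boldsymbol Dx]_\tau$ is 1-Lipschitz, so the first claim follows from Equation (18). This map is also monotone, being the gradient of a convex function. Replacing the weights in window $s$ by $\underline w_s$ therefore gives

$$\langle y-z,U(y)-U(z)\rangle_w\ge-C\ell^{-8}\|y-z\|_w^2.$$

By Equation (17), the first term of Equation (5) contributes at least $-C\ell^{-7}\|b\|^2$ to the difference. The second contributes $\int_{-A}^A(b')^2/(\psi'\psi_0')\,d\Phi\ge\ell^{-6}\|b\|^2$. ∎

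### 4.2. *The clipped series*

Let $D_j(\omega)=\sum_kD_{jk}e^{\mathrm ik\omega}$. Then $\sum_j|D_j(\omega)|^2=\sum_ka_k^2$, which lies between $L/(C\ell^{1/2})$ and $L$. Let $\Omega_j$ be the set of frequencies within $4\ell/L$ of $\pm2\pi j/L$ on the circle. Each $\Omega_j$ meets at most $\kappa=C\ell$ of these sets. For every $\omega$,

$$\sum_{j:\ \omega\notin\Omega_j}|D_j(\omega)|^2\le CLe^{-2\ell}. \tag{19}$$

To see this, let $\hat a(\omega)=\sum_{k=1}^La_ke^{\mathrm ik\omega}$, so that $|D_j(\omega)|^2\le L^{-1}\sum_\pm|\hat a(\omega\pm2\pi j/L)|^2$. Extend the sum defining $\hat a$ to all integers. By Parseval's identity on each block of $L$ integers, this changes the vector $(\hat a(\omega\pm2\pi j/L))_j$ by at most $CLe^{-\ell}$ in norm. By Poisson summation, the extended sum at a frequency $\omega'$ has modulus at most $L\sum_{r\in\mathbb Z}\exp\{-L^2(\omega'+2\pi r)^2/(16\ell)\}$. For each sign, the total of these bounds over the indices in Equation (19) is at most

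$$2L\sum_{r\ge0}\exp\{-(4\ell+2\pi r)^2/(16\ell)\}\le CLe^{-\ell},$$

which proves the claim.

Write $Z_t=\int e^{\mathrm it\omega}\mathcal Z(d\omega)$ for the spectral representation. For $\lambda>0$, define

$$\xi_{sj}=\lambda\int_{\Omega_j}e^{\mathrm is\omega}D_j(\omega)\,\mathcal Z(d\omega),\qquad u_s=\boldsymbol D^{\mathrm T}[\xi_s]_\tau,\qquad\tilde U_t=\frac1L\sum_su_{s,t-s}.$$

The $\xi_{sj}$ are real Gaussian variables, jointly stationary with $Z$ as $s$ varies. For fixed $s$, their correlation matrix has at most $\kappa$ non-zero entries in each row. This matrix and its entrywise square thus have norm at most $\kappa$, *whatever $\mu$ may be*. Indices $j$ with $\xi_{sj}=0$ almost surely are omitted.

**Lemma 4.2** *There is a non-random $\lambda\in[1,C\ell^{1/2}]$ for which*

$$\frac1L\sum_{k=1}^LE(Z_{s+k}u_{sk})=\frac1\lambda. \tag{20}$$

*For this $\lambda$, $Eu_{sk}^2\lesssim1$, and with high probability*

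$$\sum_t\frac{w_t|\tilde U_t|}{\phi(\zeta_t)}\lesssim1,\qquad\|U(\lambda Z+a\mathbf 1)-\tilde U\|_w\lesssim\frac{1+|a|}{N^{1/2}}\quad\text{for all real }a. \tag{21}$$

*Proof* The variable $\lambda(\boldsymbol DZ^{(s)})_j-\xi_{sj}$ is independent of $\xi_{sj}$. Equation (20) is therefore equivalent to $B(\lambda)=1$, where $B(\lambda)=L^{-1}\sum_jE(\xi_{sj}[\xi_{sj}]_\tau)$. This function is continuous, and $B(1)\le1$.

For a centred normal $\xi$, the quantity $E(\xi[\xi]_\tau)=\operatorname{Var}(\xi)P(|\xi|\le\tau)$ increases with the variance. Now $\operatorname{Var}\xi_{sj}\ge\lambda^2\rho_j^2$, where $\rho_j^2=\int_{\Omega_j}|D_j|^2d\mu_Y$. Lemma 3.1 gives $\rho_j^2\le C\tau^2$, and Equation (19) gives $L^{-1}\sum_j\rho_j^2\ge(C\ell^{1/2})^{-1}$. Hence $B(\lambda)\ge\lambda/(C\ell^{1/2})$ for $\lambda\ge1$, and the required $\lambda$ exists.

We have $D_{jk}^2\le2/L$ and $\sum_jE\xi_{sj}^2\le\lambda^2L$. Also, $[\xi]_\tau$ is symmetric and $|[\xi]_\tau|\le|\xi|$. Equation (8) then gives $E\exp(ru_{sk})\le\exp(\kappa\lambda^2r^2)$ for real $r$. By convexity, the same holds for $\tilde U_t$. In the first sum in Equation (21), the terms with $\tilde U_t^2\le8\kappa\lambda^2\ell$ are controlled by Equation (17). The total of the remaining terms has expectation $\lesssim1$, because $1/\phi(\zeta_t)\le CN$.

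Finally, at most $\kappa$ of the sets $\Omega_j$ contain zero. Equation (19) at $\omega=0$ gives

$$\big|[\boldsymbol D(\lambda Z^{(s)}+a\mathbf 1)]_\tau-[\xi_s]_\tau\big|^2\le4\kappa\tau^2+2|\lambda\boldsymbol DZ^{(s)}-\xi_s|^2+Ca^2Le^{-2\ell}.$$

The middle term has expectation at most $C\lambda^2Le^{-2\ell}$, again by Equation (19). The last claim follows from Equation (18) and $\tau^2/L\lesssim1/N$. ∎

### 4.3. *Stein's identity along one path*

The next lemma is the main step. Both terms in $\Lambda(b)$ are random, and each may fluctuate by an amount which does not vanish as $n$ grows.

**Lemma 4.3** *For $b\in\mathcal P$, let*

$$\Lambda(b)=\langle b(\zeta^*),\tilde U\rangle_w-\int_{-A}^A\frac{b'}{\lambda\psi_*'}\,d\Phi.$$

*Then $E|\Lambda(b)|\lesssim N^{-1/2}\|b\|$.*

*Proof* Take $\|b\|=1$, and call a random variable *negligible* if its expected modulus is $\lesssim N^{-1/2}$. Put

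$$V_t=w_tb(\zeta_t^*),\qquad B_t=w_tb'(\Gamma(Z_t))I\{|\Gamma(Z_t)|<A\}.$$

By Equations (11) and (16),

$$E\sum_t(V_t^2+B_t^2)/w_t\lesssim1,\qquad\tau^2E\sum_t(V_t^2+B_t^2)\lesssim1/N. \tag{22}$$

Fix a window $s$. Represent $(S_t,Y_t)_{1\le t\le n}$ and $(\xi_{sj})_j$ as linear functions of a finite-dimensional standard normal vector $W$, and let $\nabla$ be the gradient in $W$. For a bounded Lipschitz vector field $T$, let $\delta(T)=\langle W,T\rangle-\operatorname{div}T$. Gaussian integration by parts gives (Nualart 2006, Proposition 1.3.1)

$$E\delta(T)^2\le E|T|^2+E\|\nabla T\|_{\mathrm{HS}}^2, \tag{23}$$

where HS denotes the Hilbert–Schmidt norm.

Let $G_j=\langle e_j,W\rangle$, with $|e_j|=1$, be the standardised version of $\xi_{sj}$. Write $[\xi_{sj}]_\tau=f_j(G_j)$, where $f_j$ is odd and bounded by $\tau$. The even function $\chi_j(x)=\phi(x)^{-1}\int_x^\infty f_j\,d\Phi$ satisfies $x\chi_j-\chi_j'=f_j$. By the usual bounds on Mills' ratio, $|\chi_j|\le2\tau$ and $|\chi_j'|\le2\tau$. Consequently

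$$u_{sk}=\delta(T_k),\qquad T_k=\sum_jD_{jk}\chi_j(G_j)e_j.$$

The Gram matrix of the $e_j$ has norm at most $\kappa$, so for every realisation and every $y\in\mathbb R^L$,

$$\Big|\sum_ky_kT_k\Big|^2\le4\kappa\tau^2|y|^2. \tag{24}$$

The function $\Gamma$ depends on $W$ through $S$. For fixed $x$, its gradient is

$$\gamma(x)=-\sum_t\frac{w_t\phi_\sigma(x-S_t)}{\phi(\Gamma(x))}\nabla S_t,$$

and $|\gamma(x)|\le\Gamma'(x)\le1/\sigma$. Differentiating in $x$, and using $|y|\phi(y)\le A\phi(y)+A\phi(A)$, gives

$$|\gamma'(x)|\le3A/\sigma^2\quad\text{when }|\Gamma(x)|\le A. \tag{25}$$

Almost surely $\nabla V_t=B_t\{\Gamma'(Z_t)\nabla Z_t+\gamma(Z_t)\}$, so $|\nabla V_t|\le2|B_t|/\sigma$. Put $\beta_k=\langle\nabla Z_{s+k},T_k\rangle$. The product rule $V\delta(T)=\delta(VT)+\langle\nabla V,T\rangle$ yields

$$\sum_kV_{s+k}u_{sk}=\delta\Big(\sum_kV_{s+k}T_k\Big)+\sum_kB_{s+k}\langle\gamma(Z_{s+k}),T_k\rangle+\sum_kB_{s+k}\Gamma'(Z_{s+k})\beta_k. \tag{26}$$

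Consider the first term. The Jacobian of $\sum_kV_{s+k}T_k$ is

$$\sum_kT_k(\nabla V_{s+k})^{\mathrm T}+\sum_j(\boldsymbol DV^{(s)})_j\chi_j'(G_j)e_je_j^{\mathrm T}.$$

Applying Equation (24) to each column bounds the squared Hilbert–Schmidt norm of the first sum by $4\kappa\tau^2\sum_k|\nabla V_{s+k}|^2$. For the second sum the bound is $4\kappa\tau^2|V^{(s)}|^2$, because the matrix $(\langle e_j,e_{j'}\rangle^2)$ has norm at most $\kappa$. By Equations (22)–(24), the first term of Equation (26) is negligible.

For the second term, let $x_\pm=\psi_*(\pm A)$. Whenever $B_t\ne0$,

$$\gamma(Z_t)=\gamma(x_-)+\int_{x_-}^{x_+}I\{x<Z_t\}\gamma'(x)\,dx.$$

Apply Equation (24) with $y_k=B_{s+k}$, and then with $y_k=B_{s+k}I\{x<Z_{s+k}\}$ for each $x$. By Equation (25), the second term is at most $C(1+RA)\kappa^{1/2}\tau|B^{(s)}|$ in modulus. It is negligible by Equations (13) and (22).

For the third term, $\beta_k=\sum_jD_{jk}\chi_j(G_j)\langle e_j,\nabla Z_{s+k}\rangle$. Since $|\nabla Z_{s+k}|=1$, Equation (9) gives

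$$\operatorname{Var}\beta_k\le\kappa\cdot\frac2L\cdot4\tau^2\sum_j\langle e_j,\nabla Z_{s+k}\rangle^2\le\frac{8\kappa^2\tau^2}L.$$

By the Cauchy–Schwarz inequality and Equation (22), replacing $\beta_k$ by its mean causes a negligible error. This mean is $\bar\beta_k=E(Z_{s+k}u_{sk})$. It does not depend on $s$, by stationarity, and $|\bar\beta_k|\lesssim1$ by Lemma 4.2.

Now sum Equation (26) over $s$ and divide by $L$. As $n/L\le\ell^9$, up to a negligible error

$$\langle b(\zeta^*),\tilde U\rangle_w=\sum_tB_t\Gamma'(Z_t)\cdot\frac1L\sum_{k:\ 0\le t-k\le n-L}\bar\beta_k.$$

By Equation (20), the last factor is $1/\lambda$ for $L\le t\le n-L+1$. The other indices have total weight at most $C\ell e^{-\ell}\lesssim1/N$. Replacing the factor by $1/\lambda$ for these as well causes a negligible error, by the first bound in Equation (22).

Finally, Equation (11) shows that $\sum_tB_t\Gamma'(Z_t)$ has conditional mean $\int_{-A}^A(b'/\psi_*')\,d\Phi$ given $S$. By Equation (9) and Lemma 3.1, its conditional variance is at most $C\tau^2\sum_tE(B_t^2\mid S)$. Equation (22) completes the proof. ∎

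### 4.4. *Proofs of the upper bounds*

*Proof of Theorem 2.1* We allow any $\ell\in[\log N,\log n]$, for later use. All statements below hold on $\mathcal E$ with high probability.

Let $\psi_0=\lambda\psi_1$, with $\psi_1$ from Lemma 3.3. Its derivative lies in $[\sigma/2,C\ell^{5/2}]$ on $[-A,A]$, so $\psi_0\in\Theta$.

We first compare $\psi_0(\zeta)$ with the latent series. Equations (15) and (17) give $\|\zeta-\zeta^*\|_w\lesssim N^{-1/2}$. Next, $\psi_*(\zeta_t^*)=Z_t$ unless $|\Gamma(Z_t)|>A$, and the exceptional indices have expected weight $2/N$ by Equation (11). Since $R\le2\ell^{1/2}$ and $E(Z_t^2I\{Z_t^2>4\ell\})\le Ce^{-\ell}$, it follows that $\|\psi_*(\zeta^*)-Z\|_w\lesssim N^{-1/2}$. Therefore

$$\|\psi_0(\zeta)-\lambda\{Z-\psi_*(0)\mathbf 1\}\|_w\lesssim N^{-1/2}.$$

As $|\psi_*(0)|\le R$, Lemmas 4.1 and 4.2 give $\|U(\psi_0(\zeta))-\tilde U\|_w\lesssim N^{-1/2}$.

For $b\in\mathcal P$, write

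$$\begin{aligned}M(\psi_0;b)={}&\langle b(\zeta),U(\psi_0(\zeta))-\tilde U\rangle_w+\langle b(\zeta)-b(\zeta^*),\tilde U\rangle_w\\&+\Lambda(b)+\int_{-A}^Ab'\Big(\frac1{\lambda\psi_*'}-\frac1{\psi_0'}\Big)d\Phi.\end{aligned}$$

Each term has modulus $\lesssim N^{-1/2}\|b\|$, simultaneously for all $b$:

- For the first, use the preceding bound and Equation (17).
- For the second, Equations (15) and (16) give $|b(\zeta_t)-b(\zeta_t^*)|\lesssim N^{-1/2}\|b\|/\phi(\zeta_t)$, and Equation (21) applies.
- For the third, apply Lemma 4.3 to the $m$ members of an orthonormal basis of $\mathcal P$, and use linearity.
- For the fourth, use Lemma 3.3.

Take $b=\hat\psi-\psi_0$. Equation (6) gives $M(\hat\psi;b)\le0$, so by Lemma 4.1,

$$\tfrac12\ell^{-6}\|b\|^2\le-M(\psi_0;b)\lesssim N^{-1/2}\|b\|.$$

Hence $\|b\|\lesssim N^{-1/2}$, and by Equation (16) and Lemma 3.3,

$$\sup_{|x|\le A}\phi(x)^{1/2}\big|\hat\psi(x)-\lambda\{\psi_*(x)-\psi_*(0)\}\big|\lesssim N^{-1/2}. \tag{27}$$

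For $|x|\le K$ we have $|\Gamma(x)|\le C$, so $\zeta^*(x)=\Gamma(x)$ once $N$ is large. Equations (15) and (27), together with $\hat\psi'\le\ell^3$, give

$$\sup_{|x|\le K}\big|\hat h(g(x))-\lambda\{x-\psi_*(0)\}\big|\lesssim N^{-1/2}.$$

Divide by $\lambda\ge1$. For large $\ell$, the constant $C$ is absorbed into one more power of $\ell$, and the failure probability $\varepsilon/2+C\ell^{-2}$ is at most $\varepsilon$. ∎

*Proof of Theorem 2.2* We use the method of Lepskii (1991). Take $\ell=\log n$. For each power of two $k\in[8,n]$, let $\hat\psi_k$ and $A_k$ be the solution of Equation (6) and the truncation point when $N=k$. Put

$$\bar\psi_k=\frac{\hat\psi_k}{\hat\psi_k(1)},\qquad\bar\psi=\frac{\psi_*-\psi_*(0)}{\psi_*(1)-\psi_*(0)},\qquad|b|_k=\sup_{|x|\le A_k}\phi(x)^{1/2}|b(x)|.$$

Since $d_K(h,g)\le K$ for bounded $h$, we may assume that $N$ exceeds any fixed power of $\ell$. Since the classes are nested, we may also assume that $N$ is a power of two.

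The decomposition in Lemma 3.1 for $N$ serves for every $k\le N$, so $\psi_*$ and $\mathcal E$ are common to all these $k$. We have $\hat\psi_k(1)\ge1/\ell$, and $|\bar\psi|\lesssim1$ on $[-A_k,A_k]$. Equation (27) and a union bound give an absolute constant $c_1$ such that

$$|\bar\psi_k-\bar\psi|_k\le\ell^{c_1}k^{-1/2}\quad\text{for all }k\le N, \tag{28}$$

with probability at least $1-\varepsilon/2-C/\ell$.

Let $\hat N$ be the largest $k$ such that $|\bar\psi_k-\bar\psi_j|_j\le2\ell^{c_1}j^{-1/2}$ for all powers of two $j\in[8,k]$. Let $\tilde h$ be the estimator of Section 2.2 with parameter $\hat N$. Under Equation (28), $\hat N\ge N$ and

$$|\bar\psi_{\hat N}-\bar\psi|_N\le3\ell^{c_1}N^{-1/2}.$$

By Lemma 3.4, for $|x|\le K$ the score $\Xi(\hat F(g(x)))$ differs from $\Gamma(x)$ by $\lesssim N^{-1/2}$. In particular it is bounded and is not truncated. By Lemma 3.3, $\tilde h(g(x))/\hat\psi_{\hat N}(1)$ then differs by $\lesssim N^{-1/2}$ from

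$$\bar\psi(\Gamma(x))=\frac{x-\psi_*(0)}{\psi_*(1)-\psi_*(0)}.$$

The denominator is at most $C\ell^2$, and the result follows. ∎

## 5. Examples

The first example has a hidden periodicity. Let $Z_t=\{(-1)^tG_0+G_t\}/\sqrt2$, $t\ge1$, with independent standard normal $G_t$. The empirical distribution of the $Z_t$ converges to the equal mixture $F_\infty$ of the laws $N(\pm G_0/\sqrt2,1/2)$. The usual estimate of $g^{-1}$ is $\Xi$ composed with the empirical distribution function. At $g(x)$ it converges to $\Xi(F_\infty(x))$, which is analytic and almost surely not affine. The usual estimate is therefore inconsistent, even in the loss $d_K$. Corollary 2.1 gives $\tilde h$ the rate $n^{-1/2}$, up to logarithms.

The second example is a stationary Gaussian signal observed in independent Gaussian white noise of variance $\sigma^2$. Every such series belongs to $\mathcal C_n(n,\sigma)$, so the same rate holds uniformly over all signals. The signal may have seasonal components of unknown periods, or correlations which decay arbitrarily slowly, and its law may change with $n$. For a fixed series with a spectral density, such as any stationary long-memory or cyclical long-memory model, no added noise is needed.

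The third example is perfectly predictable. Let $\mu$ be the middle-thirds Cantor measure on $[-\pi,\pi]$. The second part of Corollary 2.1 applies with $\alpha=\log2/\log3$, and the same estimator $\tilde h$ has error of order at most $n^{-\alpha/2}$, up to logarithms.

## 6. Concluding remarks

This paper shows that mixing and ergodicity are not needed to estimate a monotonic transformation of a Gaussian time series, on compact sets and up to location and scale. It suffices that some fixed share of the spectrum is diffuse. The number of frequencies over which that share is spread acts as the sample size.

The results concern rates only. The powers of the logarithm are large, and the choices in Equation (3) were made to simplify the proofs and are not intended for practical sample sizes. We have not obtained a limit distribution, and we do not know whether the logarithms can be removed. The lower bound is a minimax statement over $\mathcal C_n(N,\sigma)$, so particular spectra may allow faster rates. Finally, a fixed, purely atomic spectral measure does not satisfy Equation (1) with $N\to\infty$, and consistency in that case is not addressed here.

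## References

Azriel, D., and Schwartzman, A. (2015), 'The Empirical Distribution of a Large Number of Correlated Normal Variables', *Journal of the American Statistical Association*, 110, 1217–1228.

Beran, J., and Ghosh, S. (1991), 'Slowly Decaying Correlations, Testing Normality, Nuisance Parameters', *Journal of the American Statistical Association*, 86, 785–791.

Bontemps, C., and Meddahi, N. (2005), 'Testing Normality: A GMM Approach', *Journal of Econometrics*, 124, 149–186.

Box, G.E.P., and Cox, D.R. (1964), 'An Analysis of Transformations', *Journal of the Royal Statistical Society, Series B*, 26, 211–252.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015), 'Improved Hölder and Reverse Hölder Inequalities for Gaussian Random Vectors', *Advances in Mathematics*, 280, 643–689.

Chen, X., Wu, W.B., and Yi, Y. (2009), 'Efficient Estimation of Copula-Based Semiparametric Markov Models', *The Annals of Statistics*, 37, 4214–4253.

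Csörgő, S., and Mielniczuk, J. (1996), 'The Empirical Process of a Short-Range Dependent Stationary Sequence under Gaussian Subordination', *Probability Theory and Related Fields*, 104, 15–25.

Dehling, H., and Taqqu, M.S. (1989), 'The Empirical Process of Some Long-Range Dependent Sequences with an Application to U-Statistics', *The Annals of Statistics*, 17, 1767–1783.

Gallagher, P.X. (1967), 'The Large Sieve', *Mathematika*, 14, 14–20.

Hartman, P., and Stampacchia, G. (1966), 'On Some Non-Linear Elliptic Differential-Functional Equations', *Acta Mathematica*, 115, 271–310.

Janicki, R., and McElroy, T.S. (2016), 'Hermite Expansion and Estimation of Monotonic Transformations of Gaussian Data', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2016.1139880.

Landau, H.J., and Miranker, W.L. (1961), 'The Recovery of Distorted Band-Limited Signals', *Journal of Mathematical Analysis and Applications*, 2, 97–104.

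Lepskii, O.V. (1991), 'On a Problem of Adaptive Estimation in Gaussian White Noise', *Theory of Probability and Its Applications*, 35, 454–466.

Menéndez, P., Ghosh, S., Künsch, H.R., and Tinner, W. (2013), 'On Trend Estimation under Monotone Gaussian Subordination with Long-Memory: Application to Fossil Pollen Series', *Journal of Nonparametric Statistics*, 25, 765–785.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics* (2nd ed.), Berlin: Springer.

Pisier, G. (1986), 'Probabilistic Methods in the Geometry of Banach Spaces', in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Berlin: Springer, pp. 167–241.

Stein, C. (1981), 'Estimation of the Mean of a Multivariate Normal Distribution', *The Annals of Statistics*, 9, 1135–1151.

Taleb, A., Solé, J., and Jutten, C. (2001), 'Quasi-Nonparametric Blind Inversion of Wiener Systems', *IEEE Transactions on Signal Processing*, 49, 917–924.

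Taqqu, M.S. (1975), 'Weak Convergence to Fractional Brownian Motion and to the Rosenblatt Process', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31, 287–302.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B., and Farmer, J.D. (1992), 'Testing for Nonlinearity in Time Series: The Method of Surrogate Data', *Physica D*, 58, 77–94.

Trefethen, L.N. (2013), *Approximation Theory and Approximation Practice*, Philadelphia: Society for Industrial and Applied Mathematics.

## Appendix. Gaps in the empirical distribution of a Gaussian vector

We prove Lemma 3.2. Let $\nu$ be the measure with mass $w_t$ at $S_t$, and put $G(x)=\nu[x,\infty)$. We first show that, for every integer $k$ larger than an absolute constant, with probability at least $1-k^{-2}$,

$$G(k)\le k^3\,\nu[k-1,k+2)+e^{-k^3}. \tag{A1}$$

The idea is to rotate $S$ towards an independent copy. This moves mass from beyond $k$ to a neighbourhood of $k$, but hardly changes the empirical quantiles.

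Let $S'$ be an independent copy of $S$. Put $S^\vartheta=S\cos\vartheta+S'\sin\vartheta$, with tail function $G^\vartheta$. For $0<u\le1$, the quantile $q_u(S)=\max\{x:G(x)\ge u\}$ is 1-Lipschitz in the maximum norm. It is therefore a 1-Lipschitz function of the standard normal vector which generates $S$. Along the rotation, the position and velocity of that vector are independent standard normal vectors. Integrating along the rotation and applying Jensen's inequality, as in Pisier (1986), gives

$$E\exp[s\{q_u(S^\vartheta)-q_u(S)\}]\le\exp(s^2\vartheta^2/2). \tag{A2}$$

Set $r=k^{1/5}$, $\eta=k^{-3}$ and $u_*=e^{-2k^3}$. Let $\mathcal G$ consist of $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, down to the first value below $u_*$. It has $O(k^6)$ members. For integers $k\le i\le j\le k^2$, put $\vartheta_{ij}=\arccos(i/j)$. Consider the following conditions:

1. $|q_u(S^{\vartheta_{ij}})-q_u(S)|\le r\vartheta_{ij}$ for all such $i,j$ and all $u\in\mathcal G$.
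2. For each such $j$, indices with $|S_t'|\le r$ carry at least half the weight of $\{t:S_t\in[j,j+1)\}$.
3. $G(k^2)\le u_*$.

Use Equation (A2) for the first condition and Markov's inequality for the other two. All three hold outside an event of probability $O(k^{10}e^{-r^2/2})+e^{2k^3-k^4/2}$, which is at most $k^{-2}$ for large $k$.

Suppose they hold. Fix $i$ and $j$, and write $\vartheta=\vartheta_{ij}$ and $d=r\vartheta$. Rounding down to a member of $\mathcal G$, the first condition gives, for all $x$,

$$G^\vartheta(x)\le(1+\eta)G(x-d)+u_*,\qquad G(x)\le(1+\eta)G^\vartheta(x-d)+u_*.$$

If $S_t\in[j,j+1)$ and $|S_t'|\le r$, then $S_t^\vartheta\in[i-d,i+1+d)$. By the second condition,

$$\begin{aligned}\tfrac12\nu[j,j+1)&\le G^\vartheta(i-d)-G^\vartheta(i+1+d)\\&\le(1+\eta)G(i-2d)-(1-\eta)G(i+1+2d)+2u_*.\end{aligned}$$

With $\Delta=4\eta G(k)+4u_*$, it follows that

$$\nu[j,j+1)\le4\,\nu[i-2d,i+1+2d)+\Delta. \tag{A3}$$

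We apply Equation (A3) twice. Let $J=\lceil\pi r\rceil$, so that $2d\le J$ in all cases. For $k+J\le j\le k^2$, taking $i=k+J$ gives

$$\nu[j,j+1)\le4\,\nu[k,k+2J+1)+\Delta,$$

and this is trivially true for $k\le j<k+J$. For $k\le j\le k+2J$, take $i=k$. Then $\vartheta\le\pi(J/k)^{1/2}$, so $2d\le1$ for large $k$, and

$$\nu[j,j+1)\le4\,\nu[k-1,k+2)+\Delta.$$

Summing over $j$ and using the third condition gives, with an absolute constant $C$,

$$G(k)\le Ck^{11/5}\{\nu[k-1,k+2)+k^{-3}G(k)+u_*\}.$$

For large $k$ this implies Equation (A1).

Now choose $k_0=k_0(\varepsilon)$ so that, with probability at least $1-\varepsilon/2$, Equation (A1) holds for both $S$ and $-S$ and all $k\ge k_0$, and also $\nu[-k_0,k_0]\ge1/2$. Call this event $\mathcal E$. On $\mathcal E$,

$$p(x)\ge\tfrac12\phi_\sigma(|x|+k_0)\quad\text{for all }x.$$

This is the second inequality in Equation (14), and it implies the first for $|x|\le k_0$.

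Let $x\in[k,k+1)$ with $k\ge k_0$. The last display gives $e^{-k^3}\le Cp(x)$, and we also have $\nu[k-1,k+2)\le p(x)/\phi_\sigma(2)$. Applying Equation (7) to the terms of $1-F(x)$ with $S_t<x$, and then Equation (A1), we obtain

$$1-F(x)\le G(k)+Cp(x)\le Ck^3p(x).$$

The case $x\le-k_0$ follows by symmetry. ∎
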